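# D-Iteration: the worst-case price of skipping below-average nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** DI-argmax, the scheduler that Hong, Huynh and Mathieu recommend for computing PageRank by D-Iteration, visits the $n$ nodes cyclically and skips those holding less than the average fluid. For damping $d$, they bounded its error factor per $n$ diffusions by $e^{-(1-d)}$ and conjectured that their bound is not tight. We prove the conjecture, and show that the bound cannot be lowered to the factor $d$ of Power Iteration. Over large weighted graphs, with loops and any default distribution allowed, the worst asymptotic factor always exceeds $d$. It is $d+\Theta((1-d)^3)$ as $d\to1$ and $(1+o(1))\,d\ln(1/d)$ as $d\to0$.

We also determine the worst-case running time. For $d\ge1/2$ and large graphs with $m$ links, reaching precision $\varepsilon\le1/32$ takes $\Theta\big(m\ln n\,\ln(1/\varepsilon)/(1-d)^2\big)$ link operations. This is $\Theta(\ln n/(1-d))$ times the bound for Power Iteration. The lower bound holds on simple undirected graphs with the uniform default distribution and a suitable node order.

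## 1 Introduction

PageRank can be computed by moving a fluid along the links of a graph, one node at a time, until damping has absorbed it. In the D-Iteration (DI) of Hong, Huynh and Mathieu [6], a scheduler decides which node comes next. Their scheduler DI-argmax runs through the nodes cyclically and diffuses a node only if it holds at least the average fluid. On a Web graph, it reached in 7 rounds the precision that Gauss-Seidel reached in 20.

Its guarantee, Theorem 3 of [6], is much more modest. After $k$ diffusions, the $L_1$ error is at most
$$\Big(1-\frac{1-d}{n}\Big)^k\le e^{-(1-d)k/n}.\tag{1}$$
The authors conjecture that (1) is not tight. The natural target is $d^{k/n}$, because DI-argmax is a compromise between the cyclic and the greedy scheduler, and both achieve that rate [7].

This paper shows how far (1) can be improved, and what it leaves out.

- The proof of (1) applies to every scheduler that picks nodes at or above the average. The exact worst-case factor of this class is the root $\lambda$ of $\lambda/\ln(1/\lambda)=d/(1-d)$ (Theorem 1).
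- The conjecture holds for every $n\ge2$ (Theorem 2), but the rate $d^{k/n}$ fails for every $d$ (Theorem 3).
- For fixed $d$ and a suitable default distribution on a directed cycle, skipping multiplies the number of diffusions by $\Theta(n)$ (Theorem 4).
- Counted in passes over the graph, the worst-case slowdown relative to the guarantee of Power Iteration is $(1+o(1))\log_{1/d}n$ for fixed $d$ (Theorem 6). For $d\ge1/2$, a loss of this order also occurs in link operations, on suitably ordered simple undirected graphs (Theorem 5).
- A lower threshold restores the rate $d^{k/n}$ and removes the factor $\ln n$ (Theorem 7).

The examples for Theorems 1, 3 and 6 use weights and loops, and those for Theorems 1 and 3 use a non-uniform default distribution. The model of [6] allows all of these.

Section 2 gives the model and earlier results. Section 3 counts diffusions, and Section 4 counts passes and link operations. Section 5 evaluates the bounds for the parameters of [6], and Section 6 lists what remains open.

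## 2 The scheduling challenge

### 2.1 Definition

An *instance* consists of a weighted directed graph with $n$ nodes and $m$ links, an order of the nodes, and a distribution $Z$ on them. An undirected edge counts as two links. Column $i$ of the matrix $P$ contains the normalized weights of the links leaving $i$, and is zero if $i$ is dangling. For $0<d<1$, the PageRank $x$ solves $x=dPx+(1-d)Z$. We write $|\cdot|$ for the $L_1$ norm, and
$$\alpha=1-d,\qquad \delta=\ln(1/d).$$

DI starts from the fluid $F_0=\alpha Z$ and the history $H_0=0$. To *diffuse* a node $i$ holding fluid $f$, it adds $f$ to $H(i)$, empties $i$, and then adds $dfP_{j,i}$ to the fluid of each node $j$. After $k$ diffusions, $x-H_k=\sum_{j\ge0}d^jP^jF_k$ [6]. Hence
$$|F_k|\le|x-H_k|\le|F_k|/|F_0|,\tag{2}$$
with equality on the right if no node is dangling.

Two facts are used throughout. The fluid of a node does not decrease until that node is diffused. Diffusing an amount $f$ lowers the total fluid by at least $\alpha f$. If the fluid vanishes, the algorithm stops and our upper bounds hold trivially.

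### 2.2 Schedulers and costs

**DI-cyc** diffuses all nodes in cyclic order. The **greedy** scheduler always diffuses a fullest node. A scheduler is **above-average** if it only diffuses nodes with $F(i)\ge|F|/n$.

For $0<\beta\le1$, the scheduler $\mathrm{DI}_\beta$ *inspects* the nodes in cyclic order. It diffuses the inspected node if $F(i)\ge\beta|F|/n$ for the current $F$, and skips it otherwise. **DI-argmax** is $\mathrm{DI}_1$.

As in [6], a *round* is $n$ diffusions. The *factor* of a run is $\limsup_k|x-H_k|^{n/k}$. Let $\rho_n(d)$ be the supremum of the factor of DI-argmax over instances with $n$ nodes, and let $\rho(d)=\limsup_n\rho_n(d)$.

A *sweep* is one pass of $n$ inspections. It contains at least one diffusion, since a node that is fullest at its start is not skipped. A diffusion costs one *link operation* per outgoing link, so a sweep costs at most $m$.

### 2.3 Earlier bounds

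The closest work besides [6] is by Hong, Mathieu and Burnside [7]. They prove the bound $d^{\lfloor k/n\rfloor}$ for the cyclic and greedy schedulers, and an analogue in link operations for a degree-aware scheduler. No scheduler has a better worst-case factor: if every node has only a loop and $Z$ is uniform, the error is at least $d^{k/n}$ by convexity.

Power Iteration and DI-cyc reach precision $\varepsilon$ in $O(m\alpha^{-1}\ln(1/\varepsilon))$ link operations. Wu, Gan, Wei and Zhang [9] prove a bound of this kind for first-in-first-out pushing.

### 2.4 Other variants

Push methods for PageRank appear in [8] and [1], and [2] extends them to general Markov chains. Frommer and Szyld [4] prove step-by-step bounds like (1) for greedy and randomized relaxation in weighted $L_1$ norms. Hong [5] experiments with a threshold of $0.9$ times the average, refreshed once per cycle, and notes that selection tests can take much of the running time. Recent local algorithms and query lower bounds, such as [3], address the PageRank problem rather than this scheduler. We know of no earlier improvement of (1) for DI-argmax.

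## 3 Convergence per round

### 3.1 Above-average schedulers

The function $y/\ln(1/y)$ increases from $0$ to $\infty$ on $(0,1)$. Define $\lambda$ by
$$\frac{\lambda}{\ln(1/\lambda)}=\frac d\alpha .$$
Evaluating the function at $d$ and at $e^{-\alpha}$ shows that $d<\lambda<e^{-\alpha}$.

**Theorem 1.** *Every above-average scheduler satisfies $|x-H_k|\le\lambda^{k/n-1}$. The supremum of the factor, over all instances and all above-average schedulers, is exactly $\lambda$.*

*Proof. Upper bound.* We may assume $k>n$. Let $\tau=\ln(|F_0|/|F_k|)$. Diffusion $j$ sends at most $(d/\alpha)(|F_{j-1}|-|F_j|)$ units of fluid along links. Give each of these units the price $1/|F_{j-1}|$. Since $1-y\le\ln(1/y)$, all shipments together cost at most $(d/\alpha)\tau$.

Consider a diffusion $j$ at a node whose previous diffusion was $j'$. Its fluid is at least $|F_{j-1}|/n$, and all of it was shipped by diffusions $j',\dots,j-1$. These shipments cost at least $e^{-\ell_j}/n$, where $\ell_j=\ln(|F_{j'-1}|/|F_{j-1}|)$. Different diffusions use disjoint shipments.

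There are at least $k-n$ such diffusions, and we keep exactly $k-n$. At each node the $\ell_j$ telescope to at most $\tau$, so their overall mean is at most $u=n\tau/(k-n)$. Jensen's inequality gives
$$\frac{k-n}{n}\,e^{-u}\le\frac d\alpha\,\tau,\qquad\text{that is,}\qquad \frac{e^{-u}}{u}\le\frac d\alpha .$$
Thus $e^{-u}\le\lambda$, and (2) gives the bound.

*Lower bound.* Take integers $s>M\ge2$ and a number $q$ with $q^M<d<q$. Put $L=\ln(1/q)$.

A *group* has $M$ slow nodes and $s-M$ fast nodes. A fast node has only a loop. A slow node has a loop of weight $q^M/d$, and spreads the remaining weight $1-q^M/d$ equally over the fast nodes of its group. Set
$$a=\frac{sL(q-d)}{\alpha(q-q^M)},\qquad b=\frac{s}{s-M}\cdot\frac{L(d-q^M)}{\alpha(q-q^M)}.\tag{3}$$
These numbers satisfy
$$(s-M)(q-d)\,b=(d-q^M)\,a,\qquad (s-M)\,b+\frac{1-q^M}{1-q}\,a=\frac{sL}{1-q}.\tag{4}$$

A group is in *state* $y$ if each fast node holds $yb$ and the slow nodes hold $ya,yqa,\dots,yq^{M-1}a$ in some order. To *serve* the group, diffuse every fast node and then the fullest slow node. By the first identity in (4), this turns state $y$ into state $qy$.

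Take $K$ disjoint groups, so that $n=Ks$. Choose $Z$ so that their states are proportional to $1,q^{1/K},\dots,q^{(K-1)/K}$, and serve them cyclically. Each service multiplies the list of states by $q^{1/K}$ and rotates it. By the second identity in (4), when a group in state $y$ is about to be served, the average fluid is
$$\frac{yL}{K(1-q^{1/K})}.$$
During the service it falls by the factor $q^{1/K}$. So, as $K\to\infty$, the average is $(1+o(1))y$ throughout the service, uniformly in time.

If $a>1$ and $b>1$, the schedule is therefore above-average for large $K$. It multiplies the fluid by $q$ every $K(s-M+1)$ diffusions, so its factor is
$$q^{s/(s-M+1)}.\tag{5}$$

Now fix $q\in(d,\lambda)$, take $s=M^2$, and let $M\to\infty$. Then $a\to\infty$, $b\to Ld/(\alpha q)>1$, and (5) tends to $q$. ∎

### 3.2 The conjecture

DI-argmax has one further property: it cannot leave a large amount of fluid waiting for more than a sweep. This yields an improvement of (1) for every $n\ge2$.

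**Theorem 2.** *Let $n\ge2$, $\kappa=1-\alpha/n$ and $c_n=\frac1n\sum_{j=0}^{n-1}(1-\kappa^j)>0$. On every instance, DI-argmax satisfies*
$$|x-H_k|\le\kappa^{\,k+c_n(k-2n)}.$$
*Consequently $\rho_n(d)<\kappa^n$, and $\rho(d)\le\exp(1-2\alpha-e^{-\alpha})$.*

*Proof.* For $k\le2n$ this follows from (1), so let $k>2n$. Number the inspections $0,\dots,N-1$, the last being the $k$-th diffusion. Just before inspection $t$, let $T_t$ be the total fluid and $f_t$ the fluid of the inspected node. Let $p_t=1$ if that node is diffused and $p_t=0$ otherwise. Let $\xi_t=\max(0,nf_t/T_t-1)$ be its relative excess over the average.

The number $p_t+\xi_t$ is either $0$ or at least $1$. Bernoulli's inequality gives
$$T_{t+1}\le T_t\Big(1-\frac\alpha n(p_t+\xi_t)\Big)\le T_t\,\kappa^{p_t+\xi_t}.\tag{6}$$
It therefore suffices to prove $\sum_t\xi_t\ge c_n(k-2n)$.

Fix $t\le N-n$. Inspections $t,\dots,t+n-1$ visit each node once, and find there at least the fluid it held at time $t$. Hence
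$$T_t\le\sum_{j=0}^{n-1}f_{t+j}\le\frac1n\sum_{j=0}^{n-1}T_{t+j}+\frac{T_t}{n}\sum_{j=0}^{n-1}\xi_{t+j}.$$
Rearrange, then use (6) and the concavity of $y\mapsto1-\kappa^y$ on $[0,j]$:
$$\sum_{j=0}^{n-1}\xi_{t+j}\ \ge\ \sum_{j=1}^{n-1}\Big(1-\frac{T_{t+j}}{T_t}\Big)\ \ge\ \sum_{j=1}^{n-1}(1-\kappa^j)\,\frac{p_t+\dots+p_{t+j-1}}{j}.$$

Sum this over $0\le t\le N-n$. On the left, each $\xi_i$ appears at most $n$ times. On the right, each $p_i$ with $n-1\le i\le N-n$ has total coefficient $nc_n$. These $p_i$ sum to at least $k-2n$, which proves the claim.

The bound on $\rho(d)$ follows from $\kappa^n\to e^{-\alpha}$ and $c_n=1-(1-\kappa^n)/\alpha$. ∎

### 3.3 Comparison with Power Iteration

The next theorem shows that the factor $d$ is out of reach. It also shows that Theorem 2 leaves a gap of the right order as $d\to1$, and that Theorem 1 is asymptotically exact for DI-argmax as $d\to0$.

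**Theorem 3.** *For every $d\in(0,1)$ we have $\rho(d)>d$. As $d\to1$,*
$$\Big(\frac1{36}-o(1)\Big)\alpha^3\le\rho(d)-d\le\Big(\frac12+o(1)\Big)\alpha^3 .$$
*As $d\to0$, $\rho(d)\sim d\ln(1/d)$.*

*Proof.* Use the groups of Theorem 1 with $M=2$. Order the nodes group by group, with the fast nodes first in each. Suppose that
$$qa<1<a\qquad\text{and}\qquad b>1.\tag{7}$$
For large $K$, DI-argmax then diffuses the fast nodes and the fuller slow node of each group, and skips the other slow node. This is exactly a service, so (5) gives $\rho(d)\ge q^{s/(s-1)}$. By (3), $b>0$ ensures the requirement $q^2<d$, and
$$qa=s\,\varphi(q),\qquad\text{where}\quad\varphi(q)=L\Big(\frac1{1-q}-\frac1\alpha\Big).$$

We will use the function $g(y)=\frac1{1-e^{-y}}-\frac1y$. Its derivative $y^{-2}-(2\sinh(y/2))^{-2}$ is positive. As $y\to0$, we have $g(y)\to1/2$ and $g'(y)\to1/12$.

*Arbitrary $d$.* Choose an integer $s\ge3$ with $s\ge2(e^\delta-1)/\delta$. Since $\varphi(d)=0$ and $\varphi(q)\to1$ as $q\to1$, the equation $s\varphi(q)=1$ has a least root $q_*\in(d,1)$. At this root, $L<\delta$ and $a=e^L>1$. The second identity in (4) gives
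$$(s-2)(b-1)=sL\,g(L)-(e^L-1)>\frac{sL}2-(e^L-1)>0,$$
because $(e^y-1)/y$ is increasing. So (7) holds for all $q$ slightly below $q_*$.

It follows that $\rho(d)\ge e^{-u}$, where $u=sL/(s-1)$ and $L=\ln(1/q_*)$. The equation $s\varphi(q_*)=1$ gives
$$\frac1u=\frac1L-\frac1{sL}=\frac1\alpha-g(L),\qquad\text{whereas}\qquad\frac1\delta=\frac1\alpha-g(\delta).$$
Hence $1/u-1/\delta=g(\delta)-g(L)>0$. This proves $u<\delta$, so $\rho(d)>d$.

*The limit $d\to1$.* Here $s=3$ is allowed, and $L=2u/3<2\delta/3$. Thus $1/u-1/\delta\ge(1-o(1))\delta/36$, which gives $u\le\delta-(1-o(1))\delta^3/36$. Since $\delta\sim\alpha$, the lower bound follows. The upper bound follows from Theorem 2 and
$$2\alpha-1+e^{-\alpha}=\delta-\alpha^3/2+O(\alpha^4).$$

*The limit $d\to0$.* The equation for $\lambda$ gives $\ln(1/\lambda)\sim\delta$, so $\rho(d)\le\lambda\sim d\delta$.

Conversely, fix $\eta\in(0,1)$ and take $q=(1-\eta)d\delta$. Then $L\sim\delta$ and $\varphi(q)\sim qL\to0$. Let $s$ be the largest integer strictly below $1/\varphi(q)$. Then $qa<1$, $qa\to1$ and $b\to1/(1-\eta)$, so (7) holds for small $d$. Finally $L/s\sim qL^2\to0$, so $q^{s/(s-1)}\sim q$. Let $\eta\to0$. ∎

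### 3.4 Comparison with DI-cyc

Theorem 3 compares worst cases. On a single instance, skipping can cost far more.

**Theorem 4.** *For every $d$ there is an integer $s$ such that the following holds for all large multiples $n$ of $s$. On the unweighted directed cycle, ordered along its orientation and with a suitable $Z$, DI-cyc has factor $d^n$ and DI-argmax has factor $d^s$.*

Asymptotically, DI-argmax thus needs $n/s$ times as many diffusions. For fixed $d$ and no dangling nodes, no larger order is possible: every scheduler has error at least $d^k$, while DI-argmax satisfies (1).

*Proof.* After one round, DI-cyc has gathered all the fluid at the first node. Each later diffusion multiplies it by $d$.

For DI-argmax, choose integers $s>j\ge1$ such that, with $q=d^j$,
$$d^j<\theta<d^{j-1},\qquad\text{where}\quad\theta=\frac{1-q}{sj\delta}.$$
This is possible for large $j$, since the admissible $s$ form an interval whose left end and length are both of order $d^{-j}/j$.

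Let $n=Ks$. For $0\le i<K$, put a packet of fluid proportional to $q^{i/K}$ at node $is+1$, and leave the other nodes empty. Take the first packet as the unit. The average is $\theta+o(1)$ as $K\to\infty$, and it changes by at most $1/n$ while this packet moves.

For large $K$, the packet is therefore diffused exactly $j$ times. It stops with fluid $q$, short of the next packet. The list of packet sizes has now been rotated and multiplied by $q^{1/K}$, so the same argument applies to each packet in turn. After $Kj$ diffusions, the initial configuration reappears, shifted by $j$ nodes and multiplied by $d^j$. The factor is $d^{n/K}=d^s$. ∎

## 4 Running time

Rounds count neither the skipped nodes nor the degrees of the diffused ones. Suppose almost all nodes hold the same fluid. A small surplus elsewhere then keeps all of them just below the average, and they wait until damping has almost erased it. When they finally move, they can recreate the surplus. We show that this mechanism determines the worst case.

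### 4.1 Length of a stall

Let $R_j$ be the total fluid after $j$ sweeps of $\mathrm{DI}_\beta$, and put
$$\mu=1-\beta+\beta/n .$$
For DI-argmax, $\mu=1/n$.

**Lemma 1.** *Let $1/2\le\beta\le1$ and $0<\eta\le1/2$. Put*
$$\gamma=\frac{\eta\alpha}4,\qquad c=\beta(1-\eta),\qquad J=\Big\lfloor\frac{\ln(1+\alpha/\mu)}{-\ln(1-\alpha c)}\Big\rfloor+2 .$$
*Any $J$ consecutive sweeps of $\mathrm{DI}_\beta$ multiply the total fluid by at most $1-\gamma$.*

*Proof.* Number the sweeps $0,\dots,j$, with $j=J-1$, so that sweep $i$ starts with total $R_i$. Suppose $R_{j+1}>(1-\gamma)R_0$.

Each diffusion removes at least $\alpha\beta R_{j+1}/n\ge\alpha R_0/(4n)$, so there are fewer than $\eta n$ diffusions. At least $(1-\eta)n$ nodes are therefore skipped in all these sweeps. As they are skipped in sweep $j$, each holds less than $\beta R_j/n$ at the start of every sweep $i\le j$.

Sweep $i$ skips at most $n-1$ nodes, and each of them held less than $\beta R_i/n$ at its start. Together, the skipped nodes therefore held at most $(1-\mu)R_i-c(R_i-R_j)$. The rest of $R_i$ is diffused, so
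$$R_i-R_{i+1}\ge\alpha\big(\mu R_i+c(R_i-R_j)\big).$$

With $Y_i=R_i-R_j+\mu R_j$, this implies $Y_{i+1}\le(1-\alpha c)Y_i$ for $i<j$. But $Y_j=\mu R_j$, and $Y_0\le(\alpha+\mu)R_j$ because $R_0-R_j\le\gamma R_0\le\alpha R_j$. Thus $(1-\alpha c)^{-j}\le1+\alpha/\mu$, contrary to the choice of $J$. ∎

### 4.2 Link operations

**Theorem 5.** *The following bounds hold with absolute constants.*

*(i) On every instance with $n\ge2$, DI-argmax reaches error $\varepsilon\le1/2$ within $O(\alpha^{-2}\ln n\,\ln(1/\varepsilon))$ sweeps, hence within $O(m\,\alpha^{-2}\ln n\,\ln(1/\varepsilon))$ link operations.*

*(ii) For every $d\ge1/2$, there are arbitrarily large simple, connected, undirected, unweighted graphs with the following property. With uniform $Z$ and a suitable node order, DI-argmax needs $\Omega(m\,\alpha^{-2}\ln n\,\ln(1/\varepsilon))$ link operations to reach any error $\varepsilon\le1/32$.*

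*Proof.* For (i), apply Lemma 1 with $\beta=1$ and $\eta=1/2$. Every $O(\alpha^{-1}\ln n)$ sweeps multiply the fluid by at most $1-\alpha/8$.

For (ii), we start with a *block rule*. Suppose some consecutive nodes hold equal fluid and none links to another. If the first is skipped, nothing changes, so all are skipped. If the first is diffused, the threshold can only fall, so all are diffused.

*The graph.* Let $r=\lceil d/\alpha\rceil$, so that $r\le1/\alpha$ and $r/(r+1)\ge d$. Take an integer $h\ge(24/\alpha)^2$. There are four independent sets $B,C,U,W$, inspected in this order, with
$$|B|=rh^2,\qquad|C|=r,\qquad|U|=|W|=rh.$$
Join $B$ completely to $C$, and $U$ completely to $W$. Join each node of $B$ to one node of $U$, so that each node of $U$ has $h$ neighbours in $B$.

Then $n=r(h+1)^2\le h^{5/2}$ and $m\le6r^2h^2$. By the block rule and induction, each block is diffused entirely or not at all, and the fluid remains constant on each block. Every block has at least $r^2h^2$ outgoing links. So **every complete sweep costs at least $m/6$ link operations**.

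*The dynamics.* Let $b_i$ be the total fluid of $B$ just before its $i$-th diffusion. The first occurs at once, with $b_1\ge\alpha/2$. There are infinitely many, since the total fluid tends to $0$ and what $B$ sends to $C$ can only return to $B$.

The block $B$ is diffused only if it holds at least a fraction $h^2/(h+1)^2$ of the fluid. At its $i$-th diffusion, the fluid outside $B$ is therefore at most $3b_i/h$. As the total never increases, $b_{i+1}\le2b_i$. Hence
$$\text{at diffusion } i+1 \text{ of } B,\text{ the fluid outside } B \text{ is at most } 6b_i/h.\tag{8}$$

The $i$-th diffusion of $B$ gives $C$ at least $d^2b_i\ge b_i/4$. By (8), $C$ is diffused before $B$ is diffused again. Thus
$$b_{i+1}\ge d^3b_i.\tag{9}$$

The same diffusion gives $U$ the amount $db_i/(r+1)\ge\alpha b_i/4$. Diffusing $U$ multiplies the fluid of $U\cup W$ by at least $dr/(r+1)\ge d^2$, and diffusing $W$ multiplies it by at least $d$. If $B$ is next diffused $t$ sweeps later, (8) requires $d^{3t}\alpha/4\le6/h$. This gives
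$$d^{-3t}\ge\frac{\alpha h}{24}\ge\sqrt h\ge n^{1/5},\qquad\text{so}\qquad t\ge t_0:=\frac{\ln n}{15\,\delta}.$$

*The count.* If the first $j$ sweeps contain $i$ diffusions of $B$, then $i\le1+j/t_0$ and $R_j\ge b_{i+1}$. No node is dangling, so by (2) and (9) the error after these sweeps is at least
$$\tfrac12d^{3i}\ge\tfrac1{16}\,d^{3j/t_0}.$$
If error $\varepsilon\le1/32$ is reached during the $j$-th sweep, then $i\ge2$, so $j\ge2$, and
$$j\ge\frac{\ln n\,\ln(1/(16\varepsilon))}{45\,\delta^2}.$$
At least $j/2$ sweeps have been completed, and $\delta\le2\alpha$. This proves (ii). ∎

### 4.3 The exact slowdown

Define the *slowdown* of a run as
$$\limsup_{j\to\infty}\frac{j\,\delta}{\ln(1/R_j)}.$$
It is the number of sweeps spent per reduction of the error by a factor $d$. Power Iteration and DI-cyc need at most one pass for such a reduction. Let $S_\beta(n,d)$ be the supremum of the slowdown of $\mathrm{DI}_\beta$ over instances with $n$ nodes.

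**Theorem 6.** *Fix $d$. As $\mu\to0$, we have $S_\beta(n,d)\sim\log_{1/d}(1/\mu)$. In particular, for DI-argmax,*
$$S_1(n,d)=(1+o(1))\log_{1/d}n\qquad(n\to\infty).$$
*The lower bound holds with uniform $Z$.*

The loss is thus not confined to a threshold exactly equal to the average. It grows logarithmically as the threshold approaches the average.

*Proof. Upper bound.* Fix $\eta$ and use the notation of Lemma 1. Call sweep $i$ *quiet* if $R_{i+1}\ge(1-\alpha\gamma^2)R_i$.

Consider the start of a quiet sweep. All nodes above the average will be diffused in it, so together they hold at most $\gamma^2R_i$. The total shortfall below the average equals the total excess above it, so it is also at most $\gamma^2R_i$. Hence at most $\gamma n$ nodes hold less than $(1-\gamma)R_i/n$. The other nodes together hold at least $(1-\gamma)R_i$.

By Lemma 1, the threshold is at most $(1-\gamma)R_i/n$ after $J$ sweeps. After one more sweep, each of those other nodes has been diffused. Therefore
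$$R_{i+J+1}\le(d+\alpha\gamma)R_i .$$

On the other hand, $J'=\lceil\delta/(\alpha\gamma^2)\rceil$ consecutive sweeps that are not quiet multiply the fluid by at most $d$. So any $J+J'+1$ consecutive sweeps multiply it by at most $d+\alpha\gamma$, and
$$S_\beta(n,d)\le\frac{(J+J'+1)\,\delta}{-\ln(d+\alpha\gamma)}.$$
As $\mu\to0$, we have $\beta\to1$ and $J\sim\ln\mu/\ln(d+\alpha\eta)$, while $J'$ is constant. Letting $\eta\to0$ gives the upper bound.

*Lower bound.* Fix $w\in(0,1)$. Take $n-1$ leaves followed by a hub, with uniform $Z$. Each leaf has a loop of weight $1-w$ and a link of weight $w$ to the hub. The hub has only a loop. The block rule applies to the leaves.

At the start of a sweep, let $y$ be the fluid of the hub divided by the total fluid of the leaves. The leaves are diffused exactly when $y\le y_0:=\mu/(1-\mu)$.

A sweep that diffuses the leaves multiplies their fluid by $d(1-w)$ and ends with $y\ge dw$. A sweep that skips them multiplies $y$ by $d$. Successive diffusions of the leaves are thus at least $\ln(w/y_0)/\delta$ sweeps apart. Since $R_j$ is at least the fluid of the leaves,
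$$S_\beta(n,d)\ge\frac{\ln(w/y_0)}{\delta-\ln(1-w)}.\tag{10}$$
Divide by $\ln(1/\mu)/\delta$, let $\mu\to0$, and then let $w\to0$. ∎

### 4.4 Lowering the threshold

The losses in Theorems 3 and 5 can be avoided by changing one constant.

**Theorem 7.** *If $\beta\le d\delta/\alpha$, then on every instance $\mathrm{DI}_\beta$ satisfies*
$$|x-H_k|\le d^{k/n-1}\qquad\text{and}\qquad R_{j+1}\le(d+\alpha\beta)R_j .$$

The condition holds whenever $\beta\le d$. For $d\ge1/2$, the choice $\beta=1/2$ thus gives both the optimal worst-case factor $d$ and the $O(m\alpha^{-1}\ln(1/\varepsilon))$ link operations of Power Iteration.

*Proof.* The nodes skipped in a sweep held at most $\beta R_j$ at its start, which gives the second bound.

For the first, let $\nu=d^{1/n}$. Let $\sigma_i\in\{0,\dots,n-1\}$ be the number of inspections before the next inspection of $i$, and put
$$V=\sum_iF(i)\,\nu^{-\sigma_i}.$$
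Then $|F|\le V\le|F|/d$, and the largest weight is $\nu/d$.

Suppose the inspected node holds $f$. If it is diffused, the new value of $V$ is at most $\nu(V-f)+df\cdot\nu/d=\nu V$. If it is skipped, then $f<\beta V/n$, and the new value is
$$\nu\Big(V+\frac\alpha d f\Big)\le\nu\Big(1+\frac\delta n\Big)V\le V .$$
Hence $|F_k|\le\nu^k|F_0|/d$, and (2) concludes the proof. ∎

## 5 Numerical evaluation

We evaluate the formulas above at $d=0.85$, the damping used in [6]. No experiment is involved.

| Scheduler | Worst-case factor per round, large $n$ |
|---|---|
| DI-argmax, by (1) | at most $0.8608$ |
| All above-average schedulers | $\lambda\approx0.8593$ |
| DI-argmax, by Theorems 2 and 3 | above $0.85$, at most $0.8516$ |
| DI-cyc, greedy, and $\mathrm{DI}_\beta$ with $\beta\le0.92$ | $0.85$ |

Theorem 2 closes about 85% of the gap between (1) and Power Iteration.

The differences in sweeps are much larger. For $n=133$ million, the size of the graph in [6], inequality (10) with $w=0.01$ gives an instance on which DI-argmax has slowdown above 80. By Theorem 7, the slowdown on every instance is below 11 for $\beta=0.9$, and below 2.1 for $\beta=1/2$.

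## 6 Conclusion

The bound for DI-argmax in [6] is not tight, as conjectured, but no bound valid on all instances reaches the rate of Power Iteration. In running time, the scheduler can lose a factor of order $\ln n/(1-d)$ when $d\ge1/2$, and no more. An explanation of its speed on Web graphs must therefore use properties of those graphs.

Two questions remain open. We have not found the exact value of $\rho(d)$ at a fixed $d$, nor the best constant between $1/36$ and $1/2$ in Theorem 3. We also do not know whether the lower bound of Theorem 5 survives a random ordering of the nodes.
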